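# Deciding Termination of General Logic Programs with Loop Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many general logic programs terminate only because they store the values already met and test new values with a negated membership literal. This paper gives a complete termination method for a class of such programs, called accumulator programs. They are moded programs whose lists may be extended, copied, emptied and returned, but are inspected only by negated membership. Other program relations may be negated only where no later literal depends on the outcome. We prove that termination of an accumulator program on all finite databases, under the Prolog selection rule, is decidable. It is EXPTIME-complete when base relations and list entries have bounded arity. The same holds for termination over all domains with a well-founded order and a well-quasi-ordered subsumption check. An accumulator program that terminates on all finite databases has a polynomially bounded level mapping, of explicit and worst-case optimal degree, and these programs decide exactly the PSPACE properties. Positive membership tests, list patterns in inputs, and unrestricted negated calls each make termination on all finite databases undecidable.

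## 1. Introduction

A general logic program that searches a graph or a state space is usually protected by a *loop check*: it carries a list of visited values and proceeds only if `¬member(X,Visited)` succeeds. Such a program may have no argument that becomes smaller. It terminates because a negated literal eventually fails.

Termination under the Prolog selection rule is proved by means of acceptability (Apt & Pedreschi, 1993), which requires a level mapping and a suitable model. Marchiori (1996) asked how little semantic information suffices, and proposed to remove an acyclic lower part from the program first. In her examples on planning, Hamiltonian paths and graph specialization, the essential difficulty is a loop check. It is handled by a hand-made model and a level mapping that counts unvisited values. The modular method of Bossi, Cocco, Etalle and Rossi (2002) also takes models and level mappings as given. Decidable criteria exist for size-change graphs (Lee, Jones & Ben-Amram, 2001) and monotonicity constraints (Codish, Lagoon & Stuckey, 2005; Ben-Amram, 2010), but these formalisms have no membership tests.

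We show that for *accumulator programs* neither a model nor a level mapping has to be supplied. These are moded programs on top of a lower part that defines some base relations. They may use non-linear recursion, negated base relations, an order relation, and any number of lists. The two main restrictions are that lists are inspected only by loop checks, and that no later literal depends on a negated call. For accumulator programs we prove the following.

1. Termination on all finite databases is equivalent to a growth criterion (Theorem 5.2). A variant characterizes termination over all well-founded domains with well-quasi-ordered subsumption checks.
2. Both criteria are decidable. They are EXPTIME-complete for bounded arity of base relations and list entries (Theorem 6.1).
3. A program that terminates on all finite databases has recursion depth $O(n^{wk+m})$ on databases with $n$ items. Here $k$ and $m$ bound the numbers of list and non-list inputs of a relation, and $w$ bounds the arity of list entries. The exponent cannot be improved (Theorem 7.2). These programs decide exactly the PSPACE properties (Theorem 7.3).
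4. Without either restriction, termination on all finite databases is undecidable (Theorem 8.1).

The main step is completeness. Given a repeatable piece of computation in which nothing makes progress, we glue copies of it into a ring and obtain a finite database on which the program loops. The point to be proved is that no value can travel round the ring inside a list and block a later check.

Sections 2 and 3 fix the terminology and the class of programs. Section 4 develops finite descriptions of computations, and Section 5 proves the criterion. Sections 6, 7 and 8 treat decidability, level mappings and undecidable extensions. Related work is discussed in Section 9.

## 2. Preliminaries

We use Prolog syntax and `ldnf`-resolution, that is, negation as failure with leftmost selection. A derivation counts as infinite if one of its subsidiary trees is infinite. A query is *left-terminating* if all its derivations are finite. In our programs a negated literal is ground when selected, so constructive negation gives the same behaviour. The relation `member` has its usual two clauses. For acyclicity, acceptability and the completion $comp(P)$ we refer to Marchiori (1996).

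A quasi-order $\preceq$ is a *well-quasi-order* (wqo) if every infinite sequence $u_0,u_1,\dots$ has $u_i\preceq u_j$ for some $i<j$. In a wqo there is no infinite strictly increasing sequence of upward closed sets. An equivalence with finitely many classes is a wqo. We use Ramsey's theorem for pairs, in its finite and infinite forms.

### 2.1 An Example: Deleting the Lower Part

Marchiori (1996, Definition 5.3) calls $P=P_1\cup R$ *up-acceptable* if $P_1$ extends $R$, the program $R$ is acyclic, the program $P\ominus R$ is acceptable, and the levels of heads dominate those of the relevant body literals defined in $R$. Here $P\ominus R$ results from deleting $R$ and all literals defined in it. Under negation this deletion needs care. Consider

```
1) p ← ¬q, p.      2) q ← r.      3) r ← s.
```

with $R=\{3\}$, $|p|=2$, $|q|=|r|=1$ and $|s|=0$. In $P\ominus R$ the second clause is a fact, so $P\ominus R$ is acceptable with the model $\{q\}$. Moreover $R$ is acyclic and $|q|\ge|r|$, so $P$ is up-acceptable. Yet in $P$ the query `q` fails, and `p` loops.

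Thus Theorem 5.5 of that paper needs an additional hypothesis. Its Examples 5.6 and 6.5 do not have this defect, since their upper parts negate only `member`. We shall keep the literals of the lower part and quantify over their meanings.

## 3. Accumulator Programs

Variables are of two sorts, *item* and *list*. An *entry* is a non-empty tuple of item variables, and we write `X` for a tuple of length one. A *list term* is `[]`, a list variable, or $[e|l]$ for an entry $e$ and a list term $l$.

*Base relations* take one or more items as arguments. One of them is the binary relation $<$. Each position of a *defined relation* has a sort and is an input or an output. It holds an item variable or a list term, according to its sort. A semicolon separates inputs from outputs. A body literal is one of the following:

- a *base literal* $r(\bar X)$ or $\neg r(\bar X)$, where $<$ is never negated;
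- a *constraint* $X=Y$ or $X\ne Y$ between item variables;
- a *check* $\neg member(e,l)$;
- a *call*, that is, an atom of a defined relation, which may be negated if it has no outputs.

A variable is *produced* by the inputs of the head, by a positive base literal, or by the outputs of a call. The *consulted* literals form the least set that contains every body literal not last in its clause, and every body literal of a clause defining the relation of a consulted call.

**Definition 3.1 (Accumulator Program)** An *accumulator program* is a finite set of clauses for defined relations, with body literals as above, such that:

- **(A1)** Every variable in a negated literal, a constraint or an input of a call is produced further to the left. Every variable in an output of the head is produced in the clause.
- **(A2)** The list inputs of a head are distinct variables. The outputs of a call are distinct variables not produced further to the left.
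- **(A3)** No negated call is consulted. □

Conditions (A1) and (A2) are of the usual moding kind. Condition (A3) does not restrict checks or negated base literals. From now on $P$ is an accumulator program, and $w\ge1$ is the greatest length of its entries ($w=1$ if there are none).

**Definition 3.2 (Environment)** An *environment* $E$ consists of a set $I$ of items, an interpretation of the base relations in which $<$ is a strict partial order, and a quasi-order $\preceq$ on the set $I\cup\dots\cup I^w$ of *ground entries*. It is a *database* if $I$ is finite and $\preceq$ is equality. It is *well-founded* if $<$ is well-founded and $\preceq$ is a wqo. □

Item variables range over $I$, and list variables over finite lists of ground entries. A check $\neg member(e,l)$ is true if no entry $e'$ of $l$ satisfies $e'\preceq e$. In a database this is its ordinary meaning. In general it is a subsumption check, for instance by homeomorphic embedding.

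Let $M_E$ be the least set of atoms with the following property: if in an instance of a clause without negated calls all calls belong to $M_E$ and the other body literals are true, then the head belongs to $M_E$. A positive call is *true* if it is in $M_E$.

A *goal* is a defined relation with values for its inputs. For an instance $L$ of a head or a call, $in(L)$ is the goal obtained by dropping the outputs and the sign.

**Definition 3.3 (Step)** We write $G\to G'$ if there are a clause $H\leftarrow L_1,\dots,L_n$, a call $L_i$, and an assignment to the variables of $in(H),L_1,\dots,L_{i-1}$, under which $G=in(H)$, $G'=in(L_i)$, and $L_1,\dots,L_{i-1}$ are true. A *chain* is a sequence of consecutive steps. $P$ *terminates in* $E$ if there is no infinite chain. □

We regard a database $D$ also as a set of facts about constants, and a goal as a query whose outputs are distinct variables. The next lemma is the standard passage from derivations to calls (cf. Codish & Taboch, 1999).

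**Lemma 3.4** *A goal is left-terminating for $P\cup D$ if and only if no infinite chain starts from it.*

*Proof.* By (A1), (A2) and induction on derivations, a selected call has ground inputs and distinct variables as outputs, and its computed answers are ground. Selected constraints and negated literals are ground. Literals other than calls have finite trees and are evaluated according to their truth values.

By (A3), the evaluation of a consulted call meets no negated call. By soundness and completeness of `sld`-resolution, its answers are therefore exactly the atoms of $M_D$ with the given inputs. Hence the goals selected from the body of a clause applied to $G$ are exactly the $G'$ with $G\to G'$.

An infinite chain thus gives an infinite derivation. Conversely, since bodies are finite, an infinite derivation with its subsidiary trees contains an infinite sequence of selected calls, each introduced by the clause applied to the preceding one. These form a chain. □

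### 3.1 An Example: Graph Search

With the graph given by base relations, Marchiori's program HAMILTONIAN takes this form:

```
ham(;W)        ← node(S), node(T), path1(S,T,[T];W), ¬notcov(W).
path1(S,S,V;V) ←.
path1(S,X,V;W) ← edge(Y,X), ¬member(Y,V), path1(S,Y,[Y|V];W).
notcov(W)      ← node(X), ¬member(X,W).
```

In the program VISIT, termination depends on the answers of a recursive call:

```
visit(X,V;V) ←.
visit(X,V;W) ← edge(X,Y), ¬member(Y,V), visit(Y,[Y|V];U), visit(X,U;W).
```

The programs DELAY and SWAP check one list and extend another:

```
delay(U,V,W) ← node(X), ¬member(X,U), delay(V,W,[X|W]).
swap(V,W)    ← node(X), ¬member(X,V), swap([X|W],V).
```

SWAP loops as soon as there are two nodes, by choosing them alternately. The other three programs terminate on all databases (Example 5.3).

## 4. Frames and Types

Lists are tested only negatively, so enlarging a list can only remove computations. We may therefore treat $[e|l]$ as *some* set that contains $e$ and includes $l$. This section shows that computations relaxed in this way have finite descriptions which can be glued together.

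**Definition 4.1 (Frame)** A *frame* $F$ consists of:

- a set of items with an interpretation of the base relations, in which $<$ is a strict partial order;
- a collection of objects called *sets*, partially ordered by $\sqsubseteq$;
- a relation $\in$ between ground entries and sets, such that $u\in s$ and $s\sqsubseteq s'$ imply $u\in s'$. □

Any collection of items and sets of $F$ induces a *subframe*, by restricting all relations.

A *valuation* $\nu$ of a clause, or of an initial part of it, assigns items to its item variables and sets to its list terms, including subterms. We require
$$\nu(e)\in\nu([e|l])\qquad\text{and}\qquad \nu(l)\sqsubseteq\nu([e|l]).$$
A check $\neg member(e,l)$ is true if $\nu(e)\notin\nu(l)$. With valuations in place of assignments, we define $M_F$, goals, steps and chains in $F$ as before. Goals in frames are denoted by $\alpha,\beta,\gamma$. A finite chain lies, with the valuations that justify it, in a finite subframe. Atoms of $M_F$ and steps persist in every frame that has $F$ as a subframe.

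An environment $E$ gives a frame $F_E$ whose sets are the upward closed sets of ground entries, with inclusion and membership. Replacing each list by the upward closure of its entries turns a chain in $E$ into a chain in $F_E$. For the opposite direction we use the following notion.

**Definition 4.2 (Realization)** A *realization* of $F$ in $E$ is a map $\varphi$ from the items and sets of $F$ to those of $F_E$ such that:

- **(R1)** $\varphi$ is injective on items, and preserves and reflects the base relations other than $<$;
- **(R2)** $s\sqsubseteq s'$ implies $\varphi(s)\subseteq\varphi(s')$, and $u\in s$ if and only if $\varphi(u)\in\varphi(s)$;
- **(R3)** $x<y$ implies $\varphi(x)<\varphi(y)$.

A tuple of items and lists is *below* $\varphi(\bar a)$ if at each item position $i$ it has the item $\varphi(a_i)$, and at each list position $i$ a list with all entries in $\varphi(a_i)$. The same term is used for goals. □

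**Lemma 4.3** *Let $\varphi$ be a realization of $F$ in $E$. If $\alpha\to\beta$ in $F$ and $G$ is below $\varphi(\alpha)$, then $G\to G'$ in $E$ for some $G'$ below $\varphi(\beta)$.*

*Proof.* We first show that if $p(\bar a;\bar b)\in M_F$, then any inputs below $\varphi(\bar a)$ can be completed to an atom of $M_E$ with outputs below $\varphi(\bar b)$. We use induction on the construction of $M_F$. Let $\nu$ be the valuation of the last clause used.

Give each item variable $X$ the value $\varphi(\nu(X))$. Assign the given lists to the list inputs of the head, which is possible by (A2). Traverse the body from left to right, maintaining that each list variable $V$ produced so far has its entries in $\varphi(\nu(V))$. By (R2) the same then holds for list terms over these variables.

Base literals and constraints are true by (R1) and (R3). For a check $\neg member(e,l)$, the upward closed set $\varphi(\nu(l))$ contains all entries of $l$ but not $\varphi(\nu(e))$, so the check is true. For a call, the induction hypothesis supplies outputs, which can be assigned by (A2). This proves the claim.

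The same traversal of an initial part of a body proves the lemma. □

**Lemma 4.4** *Let $F_1$ and $F_2$ induce the same subframe $F_0$ on their common elements. Then some frame on their union has both as subframes. Its orders are the transitive closures of the unions of the given orders.*

*Proof.* Define the orders as stated, and take unions of the other base relations. Put $u\in s$ if $u\in s'$ holds in $F_1$ or in $F_2$ for some $s'\sqsubseteq s$.

Consider a path of strict order edges between elements of $F_1$. Each maximal stretch of edges of $F_2$ has both ends in $F_0$, so it can be replaced by one edge of $F_1$. Hence the closures add nothing on $F_1$, and by symmetry nothing on $F_2$. In particular they have no cycles.

Now let $u$ and $s$ lie in $F_1$, with $u\in s'\sqsubseteq s$ as above. If $u\in s'$ holds in $F_1$, so does $u\in s$. Otherwise it holds in $F_2$, and $u$ lies in $F_0$. The path from $s'$ to $s$ first meets $F_1$ at some $s_0$ in $F_0$. Then $u\in s_0$ holds in $F_2$, hence in $F_1$, and so $u\in s$ holds in $F_1$. The argument for $F_2$ is symmetric. □

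We call this construction *amalgamation*.

**Definition 4.5 (Type)** The *type* of an atom, a goal or a pair of goals in a frame consists of the relation symbols and the isomorphism class of the subframe induced on the arguments, with the argument positions marked. A *step type* is the type of a pair $(\alpha,\beta)$ with $\alpha\to\beta$ in some frame. A *chain type* is defined likewise with $\alpha\to^+\beta$. □

For a given program there are finitely many types.

**Lemma 4.6** *If $(\alpha,\beta)$ and $(\beta,\gamma)$ have chain types in a frame, then so has $(\alpha,\gamma)$.*

*Proof.* Take a frame containing a chain whose ends have the type of $(\alpha,\beta)$. Rename it so that these ends are $\alpha$ and $\beta$ and its other elements are new, and amalgamate it with the given frame. Do the same for $(\beta,\gamma)$. In the result $\alpha\to^+\gamma$, and the type of $(\alpha,\gamma)$ is unchanged. □

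## 5. The Growth Criterion

We now characterize termination by a condition on chain types.

**Definition 5.1 (Idempotent Type)** A type $\tau$ is *idempotent* if some frame has goals $\alpha,\beta,\gamma$ such that $(\alpha,\beta)$, $(\beta,\gamma)$ and $(\alpha,\gamma)$ all have type $\tau$. In the type of $(p(\bar a),p(\bar b))$, a list position $i$ *grows* if $a_i\sqsubseteq b_i$ and $a_i\ne b_i$. An item position $i$ *descends* if $b_i<a_i$, and *ascends* if $a_i<b_i$. □

**Theorem 5.2** *Let $P$ be an accumulator program.*

**(i)** *$P$ terminates on all databases if and only if every idempotent chain type has a position that grows, descends or ascends.*

**(ii)** *$P$ terminates in all well-founded environments if and only if every idempotent chain type has a position that grows or descends.*

*Proof.* For sufficiency, take an infinite chain in $E$ and pass to $F_E$. By Ramsey's theorem it has an infinite subsequence in which all pairs, taken in order, have the same type. This is an idempotent chain type.

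A growing position would give an infinite strictly increasing sequence of upward closed sets. A descending position would give an infinite descending sequence of items. Neither exists if $E$ is well-founded, and in particular if $E$ is a database. In a database an ascending position is impossible as well.

For necessity, let $\tau$ be an idempotent chain type in which no position grows or descends. We construct a well-founded environment with an infinite chain. If no position ascends, we also construct such a database.

Fix a finite frame $F$ with a chain from $\alpha=p(\bar a)$ to $\beta=p(\bar b)$, where $(\alpha,\beta)$ has type $\tau$. Let $A$ and $B$ be the sets of components of $\bar a$ and $\bar b$. By idempotence, $\alpha$ and $\beta$ have the same type. So $h(a_i)=b_i$ defines an isomorphism $h$ between the subframes on $A$ and $B$. For sets $s,s'\in A$ write $s\rightsquigarrow s'$ if $s\sqsubseteq h(s')$. Then:

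**(1)** Every element of $A\cap B$ is fixed by $h$.

**(2)** The relation $\rightsquigarrow$ is transitive, and $s\rightsquigarrow s$ implies $h(s)=s$.

To see this, let $\bar x,\bar y,\bar z$ be the arguments of three goals witnessing idempotence. If $a_i=b_j$, then $x_i=z_j$ and $y_i=z_j$. So $x_i=y_i$, and hence $a_i=b_i$. If $a_i\sqsubseteq b_j$ and $a_j\sqsubseteq b_{j'}$, then $x_i\sqsubseteq y_j\sqsubseteq z_{j'}$, and hence $a_i\sqsubseteq b_{j'}$. The last part of (2) holds because no position grows.

*Step 1: the items.* Let $k$ be the number of list inputs of $p$, and let $N=k+3$. Let $T$ be $\mathbb N$ or $\mathbb Z_N$. Take the pairs $(x,t)$ with $x$ an item of $F$ and $t\in T$, and identify $(h(x),t)$ with $(x,t+1)$ for each item $x\in A$. Write $I_T$ for the quotient and $[x,t]$ for a class, componentwise on tuples.

By (1) and the injectivity of $h$, a class is either $\{x\}\times T$ with $x$ fixed, or $\{(h(x),t),(x,t+1)\}$ with $x$ not fixed, or a singleton. Since $N\ge3$, we obtain:

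**(3)** Let $[u,t]=[v,t']$ in $I_{\mathbb Z_N}$. If all components of $u$ are fixed, then $v=u$. Otherwise either $t'=t$ and $v=u$, or $t'=t+1$ and $u=h(v)$, or $t'=t-1$ and $v=h(u)$.

On $I_{\mathbb Z_N}$, interpret each base relation $r$ other than $<$ by the tuples $[u,t]$ such that $r(u)$ holds in $F$. Put $\varphi_t(x)=[x,t]$. Since $h$ is an isomorphism, (3) shows that $\varphi_t$ satisfies (R1).

*Step 2: the sets.* Say that a ground entry $u$ of $F$ *reaches $s$ in $0$ rounds* if $u\in s$. Say that it *reaches $s$ in $m\ge1$ rounds* if there are $s_1,\dots,s_m\in A$ with
$$u\in h(s_1),\qquad s_1\rightsquigarrow\dots\rightsquigarrow s_m,\qquad s_m\sqsubseteq s .$$
For $t\in\mathbb Z_N$ define
$$\varphi_t(s)=\{[u,t-m] : m\ge0 \text{ and } u\text{ reaches }s\text{ in }m\text{ rounds}\}.$$
This map is monotone in $s$, and $u\in s$ implies $[u,t]\in\varphi_t(s)$. If $u$ reaches $h(s)$ in $m$ rounds, then it reaches $s$ in $m+1$ rounds. Therefore:

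**(4)** $\varphi_t(b_i)=\varphi_{t+1}(a_i)$ at item positions, and $\varphi_t(b_i)\subseteq\varphi_{t+1}(a_i)$ at list positions.

To complete (R2), suppose that $[v,t]=[u,t-m]$ and that $u$ reaches $s$ in $m$ rounds. We must show $v\in s$. By (3) the following cases are exhaustive.

- *$m=0$.* Then $v=u\in s$.
- *$m\ge1$ and all components of $u$ are fixed.* Then $u\in h(s_i)$ implies $u\in s_i$. Following the sequence gives $v=u\in s_m\sqsubseteq s$.
- *$m=1$ and $u=h(v)$.* Then $v\in s_1\sqsubseteq s$.
- *$m\ge N-1>k$.* Some set $s^*$ occurs twice among $s_1,\dots,s_m$. By (2) it is fixed by $h$, and $s_1\rightsquigarrow s^*\rightsquigarrow s_m$. Thus $s_1\sqsubseteq s^*\sqsubseteq h(s_m)$. Applying $h$ to the first inequality and $h^{-1}$ to the second gives
$$h(s_1)\sqsubseteq s^*\sqsubseteq s_m .$$
Hence $u\in s^*$. By (3), $v$ is $u$, $h(u)$ or $h^{-1}(u)$. Since $s^*$ is fixed, $v\in s^*\sqsubseteq s$.

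*Step 3: the order.* For $x<y$ in $F$, call $[x,t]<[y,t]$ an *edge of copy $t$*. Interpret $<$ on $I_T$ by the transitive closure of the edges. We show that it is well-founded if $T=\mathbb N$, and also if $T=\mathbb Z_N$ and no position ascends.

For item positions $i,j$ and integers $t,t'$, let $(i,t)\prec(j,t')$ mean
$$a_i<b_j\ \text{ if }t<t',\qquad a_i<a_j\ \text{ if }t=t',\qquad b_i<a_j\ \text{ if }t>t'.$$
This relation is transitive, because any three times can be represented, in their order, by the goals witnessing idempotence. It is invariant under a common shift of the times. If $a_i$ is fixed, then the time attached to $i$ is irrelevant.

Suppose there is an infinite descending path of edges; a cycle would give one. It cannot stay in one copy forever, since $F$ is finite. Merge consecutive edges of the same copy. Every remaining item except possibly the first lies in two copies, and so has the form $[a_i,t]$.

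If $a_i$ is not fixed, this item occurs as $a_i$ in copy $t$ and as $b_i$ in copy $t-1$. Consequently the path yields a sequence
$$(i_1,t_1)\succ(i_2,t_2)\succ\cdots .$$
For $T=\mathbb N$ the times are natural numbers. For $T=\mathbb Z_N$ they are integer representatives, chosen one after another using shift invariance.

Some position $i$ occurs infinitely often. If it occurs with time $t$ and later with time $t'$, then $(i,t')\prec(i,t)$. Now $t'=t$ would give $a_i<a_i$, and $t'>t$ would make $i$ descend. So $t'<t$, and $i$ ascends. For $T=\mathbb N$ the times cannot decrease forever, and for $T=\mathbb Z_N$ we assumed that no position ascends. Both cases are contradictory.

*Step 4: the infinite chain.* If no position ascends, then $I_{\mathbb Z_N}$ is a database and each $\varphi_t$ is a realization of $F$ in it. Start with the goal below $\varphi_0(\alpha)$ whose lists are empty. By Lemma 4.3, a goal below $\varphi_t(\alpha)$ leads in at least one step to a goal below $\varphi_t(\beta)$. By (4), that goal is below $\varphi_{t+1}(\alpha)$. This gives an infinite chain and proves (i).

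For (ii), let $\pi:I_{\mathbb N}\to I_{\mathbb Z_N}$ reduce times modulo $N$. Give $I_{\mathbb N}$ the order of Step 3, and pull back the other base relations along $\pi$. Put $u\preceq v$ if $\pi(u)=\pi(v)$. This is a wqo, so the environment is well-founded. The maps $x\mapsto[x,t]$ and $s\mapsto\pi^{-1}(\varphi_{t\bmod N}(s))$ form realizations that satisfy (4). The same argument gives an infinite chain. □

**Example 5.3** In HAMILTONIAN the list position grows in every recursive step.

For VISIT, induction shows that each atom $visit(x,s;s')$ of $M_F$ has $s\sqsubseteq s'$. So the list position grows in both recursive calls.

For DELAY, the third step of a chain checks an item against the initial third argument and adds it to the current one. So the third position grows along every chain of at least three steps. By the proof of Lemma 4.6, an idempotent chain type is the type of arbitrarily long chains.

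Hence all three programs satisfy both conditions of the theorem. □

Part (ii) applies to lower parts with function symbols. Items are then ground terms, terms are built and decomposed by base relations, and $<$ may be the proper subterm relation.

**Corollary 5.4** *Let $P$ satisfy the condition of Theorem 5.2(ii). Let the base relations be defined by a general program $R$ that contains no defined relation of $P$ and does not redefine `member`. Assume that $comp(R)$ has a Herbrand model in which $<$ is a well-founded strict order. Suppose that in the computation of a goal $G$ each selected base literal has a finite, non-floundering tree with ground answers, and that only finitely many different entries are checked. Then $G$ is left-terminating for $P\cup R$.*

*Proof.* Take the base relations from the model. Let $u\preceq v$ if $u=v$ or if neither entry is ever checked. This is a wqo, and every check that succeeds in the computation is true in the resulting environment. By soundness of negation as failure (Clark, 1978), so is every base literal that succeeds. As in Lemma 3.4, an infinite derivation would give an infinite chain. □

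This is the pattern of planning in the blocks world: situations grow without bound, but only finitely many configurations are checked.

## 6. Deciding Termination

The semantic information needed for the criterion can be computed from the program. Let $\|P\|$ be the size of $P$, and let $\kappa\ge2$ bound $w$ and the arities of the base relations. The arities of the defined relations are not bounded.

**Theorem 6.1** *For accumulator programs, termination on all databases and termination in all well-founded environments are decidable in time $2^{\|P\|^{O(\kappa)}}$. For each fixed $\kappa$ both problems are EXPTIME-complete.*

*Proof.* Call a frame *small* if it has at most $3\|P\|$ elements. A small frame is described by $\|P\|^{O(\kappa)}$ bits. We compute three sets of types.

1. *Ans* is the least set closed under this rule. Take a valuation, in a small frame, of a clause without negated calls. If the type of each call is in *Ans* and the other body literals are true, add the type of the head.
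2. *Step* contains the type of $(in(H),in(L_i))$ for each clause $H\leftarrow L_1,\dots,L_n$, each call $L_i$, and each valuation of $in(H),L_1,\dots,L_{i-1},in(L_i)$ in a small frame under which $L_1,\dots,L_{i-1}$ pass the same test.
3. *Chain* is the closure of *Step* under this rule. If $(\alpha,\beta)$ and $(\beta,\gamma)$ in a small frame have types in *Chain*, add the type of $(\alpha,\gamma)$.

The type of every atom of every $M_F$ is in *Ans*. This follows by induction, restricting $F$ each time to the values of the last valuation used.

Conversely, every type in *Ans* is the type of such an atom. Given an application of the rule, take by induction a witnessing frame for each call. Amalgamate these one at a time with the small frame, along the arguments of the respective call. In the resulting frame the whole body is true.

The same two arguments show that *Step* is the set of step types. By Lemma 4.6 and induction on the length of chains, *Chain* is the set of chain types. Idempotence is tested by enumerating small frames, and Theorem 5.2 then gives the answer. The numbers of frames, valuations, types and iterations are all $2^{\|P\|^{O(\kappa)}}$.

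Hardness follows by the usual simulation for Datalog (see Dantsin, Eiter, Gottlob & Voronkov, 2001). Acceptance by alternating machines with a binary tape of polynomial length is EXPTIME-hard (Chandra, Kozen & Stockmeyer, 1981). For each state and head position take a relation whose inputs are two items `Z` and `O`, the tape, and a binary counter that can hold the number of configurations. Bits are written as `Z` or `O`.

A clause matches the scanned bit in its head and tests `Z ≠ O`. It decrements the counter by a relation with one unit clause for each position of the lowest `O`. It then calls one successor in an existential state, all successors in a universal state, and nothing in an accepting state. Reading every item other than `O` as zero, each such call lowers the counter. So these relations terminate in every environment.

Add the clause `loop(Z,O) ← Init, loop(Z,O)`, where `Init` is the call for the initial configuration with a full counter. If the machine rejects, the program terminates in every environment. If it accepts, the program loops on a database with two items. □

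## 7. Level Mappings

On a database with $n$ items a goal has exponentially many possible contents. We show that a level mapping needs only its type and a few numbers, as in Marchiori's examples.

**Definition 7.1 (Signature)** A *rank function* on a frame maps its elements to natural numbers and is strictly increasing with respect to both orders. The *signature* of a goal consists of its type and the ranks of its arguments.

For a database $D$ we use the frame $F_D$. The rank of a set is its cardinality, and the rank of an item is the number of items in a longest $<$-chain strictly below it. If $<$ does not occur in $P$, we first replace it by the empty relation. □

Let $k_p$ be the number of list inputs of $p$. Let $m_p$ be the number of its item inputs if $<$ occurs in $P$, and $0$ otherwise. Put $d=\max_p(wk_p+m_p)$.

**Theorem 7.2** *Let the accumulator program $P$ terminate on all databases. There is a constant $c$ such that for each $n\ge1$ one can compute a level mapping $|\ |_n$ on goals with the following properties on all databases with at most $n$ items:*

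**(i)** *$|G|_n$ depends only on the signature of $G$;*

**(ii)** *$G\to G'$ implies $|G|_n>|G'|_n$;*

**(iii)** *$|G|_n\le c\,n^d$.*

*For all $k,m\ge0$ and $w\ge1$, some such program with $d=wk+m$ has chains through at least $n^d$ goals.*

Condition (ii) is the acceptability inequality for the defined relations of $P$.

*Proof.* Let $\Gamma_n$ be the following graph. Its vertices are the signatures with set ranks at most $n+\dots+n^w$ and item ranks less than $n$, or equal to $0$ if $<$ does not occur. There are $O(n^d)$ of them. There is an edge from $\sigma$ to $\sigma'$ if some step type, with a rank function on its arguments, gives its two goals the signatures $\sigma$ and $\sigma'$.

This graph is computable, and every step in a database with at most $n$ items gives an edge. If $\Gamma_n$ is acyclic, we can let $|G|_n$ be the length of a longest path from the signature of $G$.

Suppose that $\Gamma_n$ has a cycle. Follow it many times, and amalgamate the witnesses of consecutive edges along the goal they share. The rank functions agree on that goal. Their union is again a rank function, because the new orders are transitive closures of the old ones.

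We obtain a frame with an arbitrarily long sequence of goals of equal signature. By Lemma 4.6, any two of them, taken in order, have a chain type. By Ramsey's theorem, some three of them witness that a chain type is idempotent. Corresponding arguments have equal ranks, so no position of this type grows, descends or ascends. This contradicts Theorem 5.2(i).

For the last assertion, let `dom` be a unary base relation. Take the following clauses, for $1\le j\le k$ and $1\le i\le m$, omitting the first if $k=0$:
$$
\begin{aligned}
&new(V;[(Y_1,\dots,Y_w)|V])\leftarrow dom(Y_1),\dots,dom(Y_w),\ \neg member((Y_1,\dots,Y_w),V).\\
&p(\bar X,\bar V)\leftarrow new(V_j;W),\ p(\bar X,V_1,\dots,V_{j-1},W,[\,],\dots,[\,]).\\
&p(\bar X,\bar V)\leftarrow Y_i<X_i,\ dom(Y_{i+1}),\dots,dom(Y_m),\ p(X_1,\dots,X_{i-1},Y_i,\dots,Y_m,[\,],\dots,[\,]).
\end{aligned}
$$
Consider the vector of the item ranks, followed by the numbers of $w$-tuples missing from the lists. It decreases lexicographically in each recursive call, so the program terminates on all databases. If `dom` holds for $n$ linearly ordered items, one chain passes through all $n^m(n^w+1)^k$ such vectors. □

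The bound determines the expressive power of the class. Present a non-empty finite structure as a database in which `dom` lists the universe and $<$ is empty. A program *decides* an isomorphism-invariant property if its goal `main` succeeds exactly on the structures with that property.

**Theorem 7.3** *A property of finite structures is decided by an accumulator program that terminates on all databases if and only if it is in PSPACE.*

*Proof.* Only the set of entries of a list matters, and it can be stored in polynomial space. To test whether a goal has an answer with given contents, try each clause and all contents of its variables. Evaluate the body from left to right, recursively, and stop at the first false literal. The recursion follows steps, so its depth is polynomial by Theorem 7.2.

Conversely, take a polynomial-space machine. For suitable $r$ and $w$, a tuple $\bar X$ of $r$ relations of arity $w$ can encode a linear order of the universe together with a configuration. In the standard way (Immerman, 1999) we obtain first-order formulas $init$, $next$ and $final$ such that the property holds exactly when a $next$-path leads from a tuple satisfying $init$ to one satisfying $final$. The finitely many one-element structures are treated directly in these formulas.

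We translate a formula $\psi$ into a relation $p_\psi$ whose inputs are its free variables, with lists for relation variables.

- An equality, a base atom or a formula $e\notin X$ becomes a clause with that single literal as its body.
- The formula $\neg\psi$ has the body $\neg p_\psi$, and a disjunction has two clauses. The other connectives and $\forall$ are expressed through $\neg$, $\vee$ and $\exists$.
- The formula $\exists x\,\psi$ has the body $dom(X),p_\psi$.
- For a relation variable $Z$, the formula $\exists Z\,\psi$ has the body $g(\dots,[\,])$. The new relation $g$ has the clauses $g(\dots,Z)\leftarrow p_\psi$ and $g(\dots,Z)\leftarrow new(Z;Z'),g(\dots,Z')$.

Following Savitch (1970), define reachability with $r$ further lists $\bar C$ as clocks:
$$
\begin{aligned}
reach(\bar X,\bar Y,\bar C)&\leftarrow p_{\bar X=\bar Y\,\vee\, next}(\bar X,\bar Y).\\
reach(\bar X,\bar Y,\bar C)&\leftarrow new(C_j;C'),\ p_{mid}(\bar X,\bar Y,C_1,\dots,C_{j-1},C',C_{j+1},\dots,C_r).
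\end{aligned}
$$
Here $1\le j\le r$, and $mid$ is $\exists\bar Z\,(reach(\bar X,\bar Z,\bar C)\wedge reach(\bar Z,\bar Y,\bar C))$, with its atoms translated as calls.

If $i$ tuples are missing from the clocks in total, induction on $i$ shows that $reach$ expresses the existence of a path of length at most $2^i$. There are $2^{rn^w}$ tuples $\bar X$, so empty clocks suffice. Let `main` be the translation of
$$\exists\bar X\,\exists\bar Y\,\big(init(\bar X)\wedge final(\bar Y)\wedge reach(\bar X,\bar Y,[\,],\dots,[\,])\big).$$

The only consulted calls are those of $new$, so (A3) holds. Each recursion through $reach$ enlarges a clock, and clocks are never emptied within that recursion. In between, the only recursion is that of some $g$, which enlarges its last argument. Hence the program terminates on all databases. □

## 8. Undecidable Extensions

The restrictions on lists and on negated calls cannot be dropped. For the extended programs below, termination on a database means left-termination of all goals. The proof adapts an idea from the theory of lossy counter machines (Mayr, 2003): a computation that repeats forever with finite resources must eventually stop losing them.

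**Theorem 8.1** *Termination on all databases is undecidable if accumulator programs are extended by any one of the following:*

**(i)** *positive literals $member(e,l)$;*

**(ii)** *list terms other than variables in the inputs of heads;*

**(iii)** *consulted negated calls.*

*This holds for $w=1$, one unary base relation, and at most five list inputs per relation.*

*Proof.* Consider two-counter machines that start with both counters zero, and that can halt only with both counters zero. Their halting problem is undecidable (Minsky, 1967).

Let `pick(X,U)` abbreviate `dom(X), member(X,U)`. An instruction `q` that increments the first counter and continues at `q1` becomes clause 1. An instruction `q` that decrements it and continues at `q1`, or continues at `q2` if it is zero, becomes clauses 2 and 3. The second counter is treated symmetrically with `B`.

```
1) q(U,V,W,A,B) ← pick(X,U), ¬member(X,V), q1(U,[X|V],W,[X|A],B).
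2) q(U,V,W,A,B) ← pick(X,A), ¬member(X,W), q1(U,V,[X|W],A,B).
3) q(U,V,W,A,B) ← pick(X,U), ¬member(X,V), q2(U,[X|V],[X|W],[],B).
4) halt(U,V,W,A,B) ← start(W,[],[],[],[]).
```

Read the lists as sets. The counters are represented by the cardinalities of $A\setminus W$ and $B\setminus W$.

Suppose that the machine halts. Let `dom` and $U$ contain one item for each increment and each zero branch of its run, and start with the other lists empty. Following the run leads to `halt` with $W=U$. Clause 4 restores the initial situation, so the program loops.

Conversely, take an infinite derivation on a database. Each of clauses 1–3 enlarges $V$ or $W$, so clause 4 is used infinitely often. Call the part between two consecutive uses a *round*. Within a round $W\subseteq V\subseteq U$, and the final $W$ is the next $U$. Hence some round ends with $W=U$.

In that round each item enters $V$ once, and at that moment it enters exactly one of $A$, $B$ and $W$. If clause 3 were used while some item was in $A\setminus W$, that item could never enter $W$. The same holds for $B$. So all zero branches in the round are taken correctly, and the round is a halting run of the machine. This proves (i).

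For (ii), replace the positive `member` literals by calls of a defined copy of `member`. For (iii), replace each literal `member(X,L)` that occurs positively by `¬out(X,L)`, where `out(X,L) ← ¬member(X,L)`. On ground arguments both replacements terminate with the same outcome as `member`. □

## 9. Conclusion

For accumulator programs, termination on all databases can be decided from the program text. The types of the answers take the place of the model, and a level mapping can be computed whenever the program terminates. Completeness refers to all databases, or to all well-founded environments. A program that fails the test may still terminate over one particular lower part. We have not determined the exact complexity for unbounded $\kappa$.

We close with the sources of our techniques. Ramsey arguments over finite descriptions of calls are due to Dershowitz, Lindenstrauss, Sagiv and Serebrenik (2001) and to Lee et al. (2001). When only order constraints are present, Theorem 5.2(ii) is a form of the complete criteria of Codish et al. (2005) and Ben-Amram (2010). Our use of complete types resembles Ben-Amram's elaboration of a constraint system.

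Bojańczyk, Segoufin and Toruńczyk (2013) use amalgamation to verify systems with finitely many registers over a fixed database. Our lists are unbounded and change during the computation. The ring in Theorem 5.2 is in the spirit of Hrushovski's (1992) extension of partial isomorphisms to finite structures. The history-register automata of Grigore and Tzevelekos (2016) do store unbounded sets, with tests of both signs, and have a decidable emptiness problem. That is a reachability question over an infinite alphabet, whereas ours concerns infinite runs over every finite domain. We know of no earlier complete termination criterion, or general polynomial depth bound, for programs with several interacting loop checks.
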